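# Support recovery with $\mathbb{L}_2$-Boosting beyond the exact recovery condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support recovery results for $\mathbb{L}_2$-Boosting on a fixed design rely on the exact recovery condition, which coherence bounds guarantee in a redundant dictionary only up to a sparsity of order $\sqrt n$. We remove this condition for random coefficients and small steps. Consider any dictionary $D$ of $p$ unit vectors with coherence $\lesssim 1/\log p$, a uniformly random support of size $s\lesssim p/(\|D\|^2\log p)$, i.i.d. centred Gaussian coefficients and Gaussian noise. Run Boosting with a step $\gamma\lesssim\min(1,\log p/s)$ and stop it at the noise level. With high probability, it selects no false variable and finds every coefficient above a threshold of order $\sigma\sqrt{\log p/n}$. In an incoherent tight frame, this allows $s$ of order $n/\log p$.

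At the cost of further logarithmic factors, the result extends to arbitrary amplitudes with random signs, provided that each amplitude is $O(\sqrt{\log p})$ times the size of a Gaussian perturbation or of the noise. Under the same assumptions, the Lasso path is monotone and free of false variables down to the noise level. Without noise, the Homotopy algorithm therefore ends within $s$ steps. A noiseless example shows that our fixed-support theorem needs a step that is polynomially small in $s$.

**Keywords** Boosting, support recovery, Lasso path, incoherent dictionaries, average-case analysis.

## 1 Introduction

**Context of our work** We study the variables selected by $\mathbb{L}_2$-Boosting in the model
$$y=Da+\xi,\qquad \xi\sim\mathcal N(0,\sigma_n^2I_n).\tag{1}$$
Here $D$ is a fixed $n\times p$ matrix with unit columns $d_1,\dots,d_p$, called atoms, and $a$ has a support $\mathcal S$ of size $s$. A regression on empirically normalised functions, with noise variance $\sigma^2$, takes this form with $\sigma_n=\sigma/\sqrt n$.

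Champion, Cierco-Ayrolles, Gadat and Vignes [CCGV14] give a support recovery theorem for Boosting under the exact recovery condition of [Tro04],
$$\max_{j\notin\mathcal S}\|D_{\mathcal S}^+d_j\|_1<1,\tag{2}$$
and leave open the optimal size of the active coefficients. Condition (2) guards against the worst coefficient vector, and it is severe. For a dictionary of coherence $\mu$, it is guaranteed when $\mu(2s-1)<1$, which forces $s\lesssim\sqrt n$ as soon as $p\ge2n$. It also fails in all but one of the settings in Table 5 of [CCGV14], although Boosting selects well in several of them.

We show that, for random coefficients, small steps and a nearly orthonormal family of active atoms, the $\ell_1$ norm in (2) can be replaced by an $\ell_2$ norm of order $1/\sqrt{\log p}$. The selection and update rules are unchanged, and no decay of the coefficients is needed. For Gaussian coefficients on a random support, the resulting conditions on the dictionary and the sparsity are, up to constants, those obtained by Candès and Plan [CP09] for the Lasso.

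**Related works** Prediction bounds for Boosting are given in [Büh06] and [LSK25]. Under (2), Matching Pursuit selects only correct atoms in the noiseless case [GV06]. For random designs, the independence of the inactive columns allows Orthogonal Matching Pursuit (OMP) to go beyond (2) [TG07]. That argument is not available for a fixed dictionary.

For fixed dictionaries and random signals, nearly linear sparsity is known for Basis Pursuit [Tro08a] and for the Lasso with a penalty at the noise level [CP09]. The support recovery proofs check one dual vector, which is linear in the true signs. A greedy algorithm requires control of a whole sequence of residuals, each depending nonlinearly on those signs. Schnass [Sch18] handles this for OMP through decay of the coefficients, which must be essentially geometric at nearly linear sparsity. The analyses of [GRSV08] and [ER10] use a union bound over $2^s$ subsets, and so need many channels. A nearly linear bound for OMP is stated in [CC12], but its proof applies an inequality for fixed vectors to subvectors chosen by the algorithm. We know of no earlier guarantee against false selections for Boosting at nearly linear sparsity on a general fixed dictionary.

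The Lasso path raises the same difficulty. Donoho and Tsaig [DT08] prove that Homotopy stops in $s$ steps under the coherence condition above. They observe this numerically for much larger $s$ in random ensembles. Absence of drop-outs is proved under diagonal dominance in [DSB+11], and for the first $c\sqrt{n/\log p}$ variables of a Gaussian design in [Su18]. A monotone Lasso path coincides with the infinitesimal stagewise path [EHJT04, HTTW07]. We need a version of this last fact for positive steps, uniform in the signal-to-noise ratio.

Our proof borrows two ideas. The first is the change of variables from the data to the Lasso solution and its subgradient, used for simulation by Zhou [Zho14]. The second is the Gaussian decomposition of high-temperature spin systems of Bauerschmidt and Bodineau [BB19].

**Organisation of the paper** Section 2 states the results for a fixed support and outlines their proofs. Section 3 treats random supports and multi-task regression. Appendix A contains the proofs for the Lasso path, and Appendix B those for Boosting.

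## 2 Boosting on a fixed design

### 2.1 A review of the algorithm

We use Algorithm 2 of [CCGV14], stopped when all correlations fall to a given level.

> **Algorithm 1** $\mathbb{L}_2$-Boosting
>
> **Require:** $y$, $\gamma\in(0,1]$ (shrinkage parameter), $\lambda_*\ge0$ (stopping level).
>
> **Initialisation:** $\hat a^0=0$.
>
> **for** $k=0,1,\dots$ **do**
>
> **Step 1:** Choose $j$ maximising $|\langle d_j,y-D\hat a^k\rangle|$. If the maximum is at most $\lambda_*$, return $\hat a=\hat a^k$.
>
> **Step 2:** Obtain $\hat a^{k+1}$ by adding $\gamma\langle d_j,y-D\hat a^k\rangle$ to coordinate $j$ of $\hat a^k$.
>
> **end for**

An atom is *selected* when it is updated in Step 2. We write $\|\cdot\|$ for the Euclidean and operator norms. With $\Delta=D^\top D-I_p$, the design enters through
$$\delta=\|\Delta_{\mathcal{SS}}\|,\qquad \theta=\max_{1\le j\le p}\|\Delta_{j\mathcal S}\|,\qquad \mu=\max_{i,j}|\Delta_{ij}|.$$
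If $\delta\le1/2$, then for $j\notin\mathcal S$ the vector $D_{\mathcal S}^+d_j$ has $\ell_2$ norm at most $2\theta$. Its $\ell_1$ norm can be of order $\theta\sqrt s$.

### 2.2 Hypotheses

The active coefficients are
$$a_i=\bar a_i\varepsilon_i+\tau_i\zeta_i,\qquad i\in\mathcal S.\tag{3}$$
The numbers $\bar a_i,\tau_i\ge0$ are deterministic, the $\varepsilon_i$ are uniform signs and the $\zeta_i$ are standard Gaussian. These variables and $\xi$ are independent. We put $\rho_i^2=\tau_i^2+\sigma_n^2$ and assume that $\rho_i>0$.

Let $p\ge2$. Fix an accuracy $\kappa\in(0,1/5]$ and an error probability $\alpha\in(0,1/2]$, and set $\ell=\log(p/\alpha)$. Below, $c_0>0$ is a sufficiently small absolute constant. Either of the following hypotheses suffices.

**Hypothesis $\mathbf{H_{Gauss}}$:** The active coefficients are i.i.d. $\mathcal N(0,\tau^2)$ with $\tau>0$, and
$$\delta\le c_0,\qquad \mu\ell\le c_0,\qquad \theta^2\ell\le c_0\kappa^2.$$

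**Hypothesis $\mathbf{H_{amp}}$:** For some $K\in[0,p]$, we have $\bar a_i\le K\rho_i$ for all $i\in\mathcal S$, and
$$\delta(K^2+\ell)\le c_0,\qquad \theta^2\ell\le c_0\kappa^2.$$

Hypothesis $\mathbf{H_{amp}}$ does not bound the ratios between the scales $\rho_i$. It covers three useful cases.

- Centred Gaussian coefficients with arbitrary variances ($K=0$). By conditioning, it also covers independent scale mixtures of them, such as Laplace or Student laws.
- Arbitrary amplitudes with random signs and a relative perturbation $\tau_i=\bar a_i/K$.
- Unperturbed amplitudes $\bar a_i\le K\sigma_n$ with random signs. Signals at the recovery threshold need only $K\asymp\sqrt\ell$.

### 2.3 Support recovery

We require the stopping level to satisfy
$$\lambda_*\ge(1+4\kappa)\,\sigma_n\sqrt{2\log(2p/\alpha)}.\tag{4}$$

**Theorem 2.1 (Support recovery)** *Assume $\mathbf{H_{Gauss}}$ or $\mathbf{H_{amp}}$, together with (4) and*
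$$\gamma\,(1+s\theta^2)\le c_0\kappa^2.\tag{5}$$
*With probability at least $1-3\alpha$, the following hold for Algorithm 1.*

*(i) Every selected atom belongs to $\mathcal S$.*

*(ii) If $\lambda_*>0$, the algorithm stops after at most $\lceil(4s/\gamma)\log_+(\|y\|/\lambda_*)\rceil$ updates, and*
$$\|\hat a-a\|_\infty\le(1+2\kappa)\lambda_*+(1+\kappa)\,\sigma_n\sqrt{2\log(2s/\alpha)}.\tag{6}$$
*In particular, the support and the signs are recovered exactly if every active $|a_i|$ exceeds this bound.*

*(iii) If $\sigma=\lambda_*=0$, then $\|D(\hat a^k-a)\|^2\le(1-\gamma/(2s))^k\|y\|^2$ at every iteration $k$.*

**Remark 1** Take equality in (4), and let $\kappa\to0$ and $\alpha\to0$ with $\log(1/\alpha)=o(\log s)$. The bound in (6) becomes
$$(1+o(1))\,\frac{\sigma}{\sqrt n}\left(\sqrt{2\log p}+\sqrt{2\log s}\right).$$
For $s=o(p)$, this is the minimax threshold for exact recovery in an orthonormal design, including the constant [BNST18].

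Theorem 2.1 rests on a result about the Lasso. For $T\subset\mathcal S$, the *$T$-path* $b(\lambda)$ minimises $\frac12\|y-Db\|^2+\lambda\|b\|_1$ over the vectors supported in $T$. Let $A$ be the support of $b(\lambda)$, let $\chi_A$ be its signs, and put $G_A=I+\Delta_{AA}$. Define $v(\lambda)\in\mathbb R^p$ by
$$v_A=G_A^{-1}\chi_A,\qquad v_j=0\quad(j\notin A).$$
We call the path *regular* on an interval if $\|\Delta v(\lambda)\|_\infty\le\kappa$ throughout that interval. For $j\notin A$, this is an irrepresentable condition for the current active set. For $j\in A$, it implies that $|b_j|$ grows as $\lambda$ decreases.

**Theorem 2.2 (Regularity of the Lasso path)** *Assume $\mathbf{H_{Gauss}}$ or $\mathbf{H_{amp}}$, and let $\lambda_*$ satisfy (4).*

*(i) With probability at least $1-\alpha$, the $\mathcal S$-path is regular on $(0,\infty)$.*

*(ii) With probability at least $1-2\alpha$, the Lasso over all $p$ atoms has a unique solution for every positive $\lambda\ge\lambda_*$, and this solution is supported in $\mathcal S$. On this range, each coefficient keeps its sign and grows in absolute value after it enters. If $\sigma=0$, Homotopy (LARS-Lasso) reaches $a$ in at most $s$ steps.*

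The order $\theta^2\lesssim1/\log p$ cannot be improved in (ii). For Gaussian designs, it corresponds to $n\gtrsim s\log p$, which the Lasso needs for sign recovery even at a single penalty [Wai09].

The proofs have three steps. First, we fix $\lambda$ and condition on the absolute values of the Lasso solution and of its subgradient. The remaining signs then follow an Ising model with a small interaction matrix. Since $\Delta v(\lambda)$ is linear in these signs, it concentrates as it would for independent signs, and no union bound over active sets is needed. Second, a fine grid extends the bound to all $\lambda$, because at most one variable changes status in each cell. Third, a deterministic Lyapunov argument shows that Boosting follows a regular path, with an error proportional to the current correlation level.

### 2.4 The role of shrinkage

Some restriction on $\gamma$ is necessary in Theorem 2.1.

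**Proposition 2.3** *Let $s$ be even, $\theta_0\in(0,1/10]$, $\delta_0>0$ and $\gamma\in(0,1]$, with $\gamma\theta_0\sqrt s\ge100$. There are a dictionary of $s+1$ atoms and a support $\mathcal S$ of size $s$, with $\theta=\theta_0$, $\mu=\theta_0/\sqrt s$ and $\delta\le\delta_0$, for which the following holds. For i.i.d. $\mathcal N(0,1)$ active coefficients and $\sigma=\lambda_*=0$, Algorithm 1 (with ties broken by index) eventually selects the false atom with probability at least*
$$1-e^{-s/50}-2e^{-1/(5\theta_0^2)}.$$

Recall that $\theta\sqrt s$ bounds, up to a factor 2, the left-hand side of (2). When it is large, steps of order $(\theta\sqrt s)^{-2}$ suffice, and steps of order $(\theta\sqrt s)^{-1}$ can fail. The proposition gives no bound on the time of the false selection.

## 3 Incoherent dictionaries and multi-task situations

### 3.1 Random supports

**Theorem 3.1** *There is an absolute constant $c_1>0$ with the following property. Let $D$ be any dictionary with unit columns, and let $\mathcal S$ be uniform among the sets of size $s$. Given $\mathcal S$, let the data follow (1) and (3). Assume (4), $\gamma\le c_1\min(\kappa^2,\ell/s)$, and one of the following.*

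*(i) The active coefficients are i.i.d. centred Gaussian, and*
$$\mu\le\frac{c_1\kappa}{\ell},\qquad s\le\frac{c_1\kappa^2\,p}{\|D\|^2\,\ell}.$$

*(ii) We have $\bar a_i\le K\rho_i$ for all $i\in\mathcal S$, with $K\in[0,p]$, and*
$$\mu\le\frac{c_1\kappa}{\ell(K^2+\ell)},\qquad s\le\frac{c_1\kappa^2\,p}{\|D\|^2\,\ell\,(K^2+\ell)^2}.$$

*Then the conclusions of Theorems 2.1 and 2.2 all hold with probability at least $1-4\alpha$.*

A tight frame has $\|D\|^2=p/n$. For fixed $\kappa$ and $\alpha=1/p$, case (i) then allows $s\asymp n/\log p$, and case (ii) allows $s\asymp n/\log^3p$ when $K^2\lesssim\log p$. This applies, for instance, to the union of the canonical and Hadamard bases.

### 3.2 Multi-task regression

The Boost-Boost algorithms of [CCGV14] choose one of $m$ responses and make one Boosting update on it. Suppose that a response is retired once its largest correlation is at most its own level $\lambda_*$. Each response then undergoes Algorithm 1, whichever rule chooses among those remaining. A union bound gives the following.

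**Corollary 3.2** *Suppose that each response satisfies the assumptions of Theorem 2.1 with $\alpha/m$ in place of $\alpha$, and with $\lambda_*>0$. With probability at least $1-3\alpha$, conclusions (i) and (ii) of that theorem, with $\alpha/m$ in (6), hold for all responses. The noises of different responses may be correlated and may have different variances.*

## 4 Concluding remarks

For Gaussian coefficients on a random support, small-step Boosting avoids false variables up to the sparsity known for the Lasso in every incoherent dictionary. The Lasso does so along its whole path down to the noise level.

Two questions remain. Unlike [CP09], our results do not cover unperturbed amplitudes at an arbitrarily high signal-to-noise ratio, because the change of variables needs a smooth density. We also do not know where the largest admissible step lies between $(\theta\sqrt s)^{-2}$ and $(\theta\sqrt s)^{-1}$.

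## A Appendix: Regularity of the Lasso path

The letter $C$ denotes absolute constants that do not depend on $c_0$. We take $c_0\le1/3200$ and reduce it where needed. Since $\ell>1$, both hypotheses give $\delta\le1/20$ and $\theta\le\kappa/8$. Under $\mathbf{H_{Gauss}}$ we set $K=0$, so that $\delta K\le c_0$ in both cases. Products and absolute values of vectors are taken coordinatewise.

### A.1 Concentration inequalities

The proof of the first lemma follows the method of [BB19].

**Lemma A.1** *Let $\nu$ be a product of probability measures on blocks $\{\pm1\}$ or $\{\pm1\}^2$, each invariant under a global change of sign. Let $J$ be symmetric with $\|J\|\le1/8$, and let $X$ have law proportional to $e^{X^\top JX/2}\nu(X)$. Then, for all $w\neq0$ and $t>0$,*
$$\mathbb P(|\langle w,X\rangle|>t)\le2e^{-t^2/(8\|w\|^2)}.$$

**Proof** Adding $I/8$ to $J$ does not change the law, so we may assume $0\preceq J\preceq I/4$. Put $\psi(h)=\log\mathbb E_\nu e^{\langle h,X\rangle}$. Its Hessian is the covariance of a product of blocks of size at most two, so $0\preceq\nabla^2\psi\preceq2I$. For a standard Gaussian vector $g$,
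$$\mathcal Z(h):=\mathbb E_\nu e^{\langle h,X\rangle+X^\top JX/2}=\mathbb E_g\,e^{\psi(h+J^{1/2}g)}.$$
Let $\mathbb E_*$ refer to the density proportional to $\exp(-\|g\|^2/2+\psi(h+J^{1/2}g))$. Its potential has Hessian at least $I/2$. The Brascamp–Lieb inequality [BL76] therefore gives $\operatorname{Var}_*f\le2\mathbb E_*\|\nabla f\|^2$. The function $f(g)=\langle w,\nabla\psi(h+J^{1/2}g)\rangle$ has gradient of norm at most $\|w\|$. Hence
$$w^\top\nabla^2\log\mathcal Z(h)\,w=\mathbb E_*[w^\top\nabla^2\psi\,w]+\operatorname{Var}_*f\le4\|w\|^2.$$
Since $\mathcal Z$ is even, $\mathbb Ee^{\langle h,X\rangle}=\mathcal Z(h)/\mathcal Z(0)\le e^{2\|h\|^2}$. Chernoff's bound concludes. □

The second lemma is a weighted form of the random submatrix bound of [Tro08b].

**Lemma A.2** *Let $M$ be a symmetric $d\times d$ matrix with zero diagonal, rows of norm at most $r_0$ and entries bounded by $r_1$. Let $Z$ be diagonal with i.i.d. nonnegative entries satisfying $\mathbb Ee^{tZ_i^2}\le1+\omega t$ for $0\le t\le1/8$. For $q\ge1+\log d$,*
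$$\Big\|\max_j\|(MZ)_{j\cdot}\|\Big\|_{L^q}\le C(\sqrt\omega\,r_0+\sqrt q\,r_1),\qquad \big\|\|ZMZ\|\big\|_{L^q}\le C(\omega\|M\|+\sqrt{\omega q}\,r_0+q\,r_1).$$

**Proof** For independent symmetric random matrices $X_i$ and $t>0$, Theorem 3.6 of [Tro12] states that
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge x\Big)\le e^{-tx}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{tX_i}\Big).$$
Let $M'$ be a fixed $d\times d'$ matrix whose rows $w_i$ have norm at most $r$. Take $X_i=Z_i^2w_iw_i^\top$ and $t=1/(8r^2)$. Then $\log\mathbb Ee^{tX_i}\preceq\omega t\,w_iw_i^\top$, so
$$\mathbb P\big(\|ZM'\|^2\ge\omega\|M'\|^2+8r^2x\big)\le d'e^{-x}.\tag{7}$$
Applying (7) to each column of $M$, with a union bound, gives the first inequality. For $d'\le d$, (7) also gives
$$\big\|\|ZM'\|\big\|_{L^q}\le\sqrt\omega\|M'\|+Cr\sqrt q.\tag{8}$$

Let $\Pi$ be a uniformly random coordinate projection. Since $M$ has zero diagonal, $M=4\mathbb E[\Pi M(I-\Pi)]$. For fixed $\Pi$, the matrices $\Pi Z$ and $(I-\Pi)Z$ are independent. Thus $\|\|ZMZ\|\|_{L^q}\le4\|\|ZMZ'\|\|_{L^q}$, where $Z'$ is an independent copy of $Z$. Apply (8) conditionally with $M'=MZ'$. Then bound $\|MZ'\|$ by (8), and its rows by the first inequality. □

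### A.2 Restricted paths

Fix a nonempty $T\subset\mathcal S$, and let $P_T$ be the orthogonal projection onto the span of its atoms. Put
$$E=G_T^{-1}-I,\qquad z=G_T^{-1}D_T^\top y,\qquad c(\lambda)=D^\top(y-Db(\lambda)).$$
Note that $\|E\|\le2\delta\le1/10$. Let $u=c_T(\lambda)=G_T(z-b_T)$ and $x=b_T+u$. The optimality conditions say that $u=[x]_\lambda$, where $[\cdot]_\lambda$ truncates each coordinate to $[-\lambda,\lambda]$. Therefore
$$z=x+E[x]_\lambda,\qquad A=\{i:|x_i|>\lambda\}.\tag{9}$$
The map $x\mapsto z$ is an odd bi-Lipschitz bijection of $\mathbb R^T$. We put $\chi=\operatorname{sign}(x)$, which extends $\chi_A$.

Each signed active set occurs on an interval of values of $\lambda$, on which $b_A=G_A^{-1}(D_A^\top y-\lambda\chi_A)$. So the path is continuous and piecewise affine. Except at finitely many points,
$$b'=-v,\qquad x'=(\Delta v)_T,\qquad c_j'=(\Delta v)_j\quad(j\notin A).\tag{10}$$
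Moreover $x(0)=z$, and $\|x'\|_\infty\le\theta\|v\|\le\sqrt s$.

**Lemma A.3** *(i) If the $T$-path is regular on $(0,\lambda]$, then*
$$\|x(\lambda)-z\|_\infty\le\kappa\lambda,\qquad |c_j(\lambda)-\langle d_j,y-P_Ty\rangle|\le\kappa\lambda\quad(j\notin T).$$

*(ii) Suppose that the $\mathcal S$-path is regular on $(0,\infty)$. Each $i\in\mathcal S$ has an entry level $t_i\ge0$ such that $i$ is active exactly for $0<\lambda<t_i$. On that interval, $\chi_i$ is constant and $\chi_iv_i\ge1/2$. For all $\lambda>0$,*
$$\lambda-|c_i(\lambda)|\ge\tfrac12(\lambda-t_i)_+.\tag{11}$$

*(iii) Let $v$ and $\tilde v$ correspond to two signed active sets that agree outside one index $i$. If $\|\Delta v\|_\infty\le1$, then $\|\Delta(\tilde v-v)\|_\infty\le4\theta$.*

**Proof** Part (i) follows by integrating (10) from $0$.

For (ii), an active index satisfies $\chi_iv_i=1-\chi_i(\Delta v)_i\ge1-\kappa$. Its coefficient thus moves away from zero as $\lambda$ decreases. Inequality (11) follows from $|c_i(t_i)|\le t_i$ and from $|c_i'|\le\kappa$ above $t_i$.

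For (iii), let $I_0=A\cup\{i\}$. The vector $G_{I_0}(\tilde v-v)_{I_0}$ vanishes outside coordinate $i$; call its value there $t$. If $i$ is active for $\tilde v$, then $t=\tilde\chi_i-(G_{I_0}v_{I_0})_i$, so $|t|\le2$. Otherwise $t\,(G_{I_0}^{-1})_{ii}=-v_i$. Since $(G_{I_0}^{-1})_{ii}\ge1$ and $|v_i|\le2$, again $|t|\le2$. Hence $\|\tilde v-v\|\le4$. □

### A.3 The signs at a fixed level

Label $\mathcal S=\{1,\dots,s\}$ so that $\rho_1\ge\dots\ge\rho_s$, and put $\rho_{s+1}=0$. In this section we fix $\lambda>0$ and $T=\{1,\dots,r\}$ with $r\ge1$. Let
$$T'=\mathcal S\setminus T,\qquad R=\operatorname{diag}(\rho_i)_{i\in T},\qquad B=G_T^{-1}\Delta_{TT'}.$$
Then $\|B\|\le2\delta$ and
$$z=a_T+Ba_{T'}+G_T^{-1}D_T^\top\xi.\tag{12}$$
Given $\varepsilon$, this vector is Gaussian with mean $(\bar a\varepsilon)_T+B(\bar a\varepsilon)_{T'}$ and covariance
$$\Gamma=R^2+\sigma_n^2E+B\operatorname{diag}(\tau_i^2)_{i\in T'}B^\top.$$
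Both $\sigma_n$ and the $\tau_i$ for $i\in T'$ are at most $\rho_r$. Hence $\|R^{-1}\Gamma R^{-1}-I\|\le3\delta$, and $R\Gamma^{-1}R=I+F$ with $\|F\|\le4\delta$.

Let $X=(\chi,\varepsilon)\in\{\pm1\}^T\times\{\pm1\}^{\mathcal S}$. Define matrices $U$, $U'$ and $J$ by
$$UX=R^{-1}\big(|x|\chi-(\bar a\varepsilon)_T\big),\qquad U'X=R^{-1}\big(E(|u|\chi)-B(\bar a\varepsilon)_{T'}\big),$$
$$J=U^\top U-(U+U')^\top(I+F)(U+U').$$
Since $|u_i|=\min(|x_i|,\lambda)$, these matrices depend on the data only through $|x|$.

**Lemma A.4** *(i) We have $\mathbb P\big(\|J\|\le1/8,\ \|\Delta v(\lambda)\|_\infty>\kappa/2\big)\le e^{-19\ell}$.*

*(ii) For distinct $i,j\in T$ and $h>0$,*
$$\mathbb P\big(\big||x_i|-\lambda\big|\le h,\ \big||x_j|-\lambda\big|\le h\big)\le21h^2/\rho_r^2.$$

**Proof** (i) The Jacobian matrix of (9) is $I+E\operatorname{diag}(\mathbf 1_{|x_i|<\lambda})$, which depends only on $|x|$. The joint density of $(x,\varepsilon)$ is therefore a function of $|x|$ multiplied by
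$$\exp\Big(-\tfrac12X^\top(U+U')^\top(I+F)(U+U')X\Big).$$
So, given $|x|$, the law of $X$ is proportional to
$$e^{X^\top JX/2}\prod_{i\in T}\exp\Big(-\frac{(|x_i|\chi_i-\bar a_i\varepsilon_i)^2}{2\rho_i^2}\Big).$$
This has the form in Lemma A.1, with blocks $(\chi_i,\varepsilon_i)$ for $i\in T$ and $\varepsilon_i$ for $i\in T'$.

Given $|x|$, the set $A$ is fixed. Then $(\Delta v)_j=\Delta_{jA}G_A^{-1}\chi_A$ is a linear form in $X$ of norm at most $2\theta$. A union bound over $j$ bounds the probability by $2p\exp(-\kappa^2/(128\theta^2))\le e^{-19\ell}$.

(ii) Condition on $\varepsilon$ and on the other coordinates of $z$. Since $\Gamma^{-1}\preceq2R^{-2}$, the density of $(z_i,z_j)$ is at most $1/(\pi\rho_r^2)$. If $z$ and $\tilde z$ differ only in these two coordinates, (9) gives
$$\|(x-\tilde x)-(z-\tilde z)\|\le\tfrac1{10}\|x-\tilde x\|\le\tfrac19\|z-\tilde z\|.$$
Thus $\|(x-\tilde x)_{\{i,j\}}\|\ge\frac89\|z-\tilde z\|$. The event places $(x_i,x_j)$ in one of four squares of side $2h$. The preimage of each square has diameter at most $4h$, hence area at most $16h^2$. Finally, $64/\pi\le21$. □

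We now bound the interaction matrix. Put $L=K+6\sqrt\ell$.

**Lemma A.5** *(i) Under $\mathbf{H_{amp}}$, if $\lambda\le2L\rho_r$ and $|x_i|\le2L\rho_i$ for all $i\in T$, then $\|J\|\le1/8$.*

*(ii) Under $\mathbf{H_{Gauss}}$, for $T=\mathcal S$ and any fixed $\lambda>0$, we have $\mathbb P(\|J\|>1/8)\le e^{-19\ell}$.*

**Proof** (i) We have $\|U\|\le3L$ and $\|U'\|\le2\delta(\lambda+K\rho_r)/\rho_r\le6\delta L$. Therefore
$$\|J\|\le2\|U\|\|U'\|+\|U'\|^2+4\delta(\|U\|+\|U'\|)^2\le C\delta L^2\le Cc_0.$$

(ii) Rescale so that all $\rho_i=1$. Then $\Gamma=I+\sigma_n^2E$ with $\sigma_n\le1$, and $z=\Gamma^{1/2}g$ for a standard Gaussian vector $g$. Write $M=\Delta_{\mathcal{SS}}$. Each of the matrices
$$E,\qquad \Gamma^{1/2}-I,\qquad F,\qquad \Gamma^{-1}E,\qquad E\Gamma^{-1}E$$
equals $\varphi(M)$, where $\varphi(0)=0$ and $|\varphi'|,|\varphi''|\le C$ on $[-1/20,1/20]$. Each can thus be written as
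$$\varphi'(0)M+MM_\varphi M,\qquad\|M_\varphi\|\le C,\tag{13}$$
and has rows of norm at most $C\theta$.

By (9), $u$ is an odd 2-Lipschitz function of $g$. It follows that
$$x_i-g_i=((\Gamma^{1/2}-I)g)_i-(Eu)_i$$
is odd and $C\theta$-Lipschitz. By Gaussian concentration, outside an event of probability $2se^{-1/(C\theta^2)}\le e^{-20\ell}$, we have
$$|u_i|\le|x_i|\le Z_i:=1+|g_i|\qquad\text{for all }i.$$

The signs $\varepsilon$ play no role here. Regarding $|x|$ and $|u|$ as diagonal matrices,
$$-J=|x|F|x|+|x|\Gamma^{-1}E|u|+|u|E\Gamma^{-1}|x|+|u|E\Gamma^{-1}E|u|.$$
Using (13) and $Z\succeq I$, we get $\|J\|\le C(\|ZMZ\|+\|ZMZ\|^2)$. Since $\mathbb Ee^{Z_i^2/8}\le\sqrt2e^{1/4}$, convexity shows that Lemma A.2 applies with $\omega=7$. Take $q=20\ell$. By Markov's inequality, outside an event of probability $e^{-20\ell}$,
$$\|ZMZ\|\le C(\delta+\theta\sqrt\ell+\mu\ell)\le C\sqrt{c_0}.$$
The claim follows for small $c_0$. □

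### A.4 Proof of Theorem 2.2

**Bounds on the data.** For $0\le r\le s$ and $T=\{1,\dots,r\}$, consider the inequalities
$$|z_i|\le L\rho_i\quad(i\in T),\qquad |\langle d_j,y-P_Ty\rangle|\le L\rho_{r+1}\quad(j\in T').\tag{14}$$
By (12) and $\delta K\le c_0$, the variable $z_i-\bar a_i\varepsilon_i$ is a linear combination of independent signs and Gaussians, with variance at most $3\rho_i^2$. For $j\in T'$,
$$\langle d_j,y-P_Ty\rangle=a_j+\big((\Delta_{T'T'}-\Delta_{T'T}B)a_{T'}\big)_j+\langle d_j,\xi-P_T\xi\rangle,$$
and the matrix in this formula has norm at most $2\delta$. After subtracting $\bar a_j\varepsilon_j$, we get a combination of the same kind with variance at most $3\rho_{r+1}^2$. Such combinations are sub-Gaussian with their variance as parameter. Each inequality in (14) thus fails with probability at most $2e^{-6\ell}$. There are $s(s+1)$ of them, so all hold with probability at least $1-\alpha/4$.

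**A grid.** Under $\mathbf{H_{amp}}$ we consider every $r\in\{1,\dots,s\}$, and under $\mathbf{H_{Gauss}}$ only $r=s$. For each such $r$, put
$$N=\lceil e^{15\ell}\rceil,\qquad \lambda^{(l)}=2L\rho_r\,l/N\quad(0\le l\le N),\qquad h=4\sqrt s\,L\rho_r/N.$$
Call $i$ *critical* at $\lambda^{(l)}$ if $\big||x_i(\lambda^{(l)})|-\lambda^{(l)}\big|\le h$. We exclude three events, each taken over all these $r$ and all $l\ge1$.

- Two indices are critical at the same grid point. By Lemma A.4(ii) and $L\le7e^\ell$, this has probability at most $168s^4L^2/N\le\alpha/4$.
- The event of Lemma A.4(i) occurs at a grid point. This has probability at most $sNe^{-19\ell}\le\alpha/4$.
- Under $\mathbf{H_{Gauss}}$, we have $\|J\|>1/8$ at a grid point. By Lemma A.5(ii), this has probability at most $\alpha/4$.

With probability at least $1-\alpha$, (14) holds and none of these events occurs. The rest of the proof of (i) is deterministic.

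**Induction along the grid.** Suppose that the $T$-path is regular on $(0,\lambda^{(l-1)}]$, which is vacuous for $l=1$. By Lemma A.3(i), (14) and $\|x'\|_\infty\le\sqrt s$,
$$|x_i(\lambda^{(l)})|\le L\rho_i+2\kappa L\rho_r+2L\rho_r\sqrt s/N\le2L\rho_i.$$
So $\|J\|\le1/8$ at $\lambda^{(l)}$, by Lemma A.5(i) or by the third exclusion. The second exclusion then gives $\|\Delta v(\lambda^{(l)})\|_\infty\le\kappa/2$.

On the cell $(\lambda^{(l-1)},\lambda^{(l)}]$, each function $|x_i(\lambda)|-\lambda$ varies by at most $h$. Only a critical index can therefore change the signed active set, and there is at most one. Lemma A.3(iii) gives $\|\Delta v\|_\infty\le\kappa/2+4\theta\le\kappa$ on the cell. By induction, the $T$-path is regular on $(0,2L\rho_r]$.

**Joining the paths.** Let $2L\rho_{r+1}<\lambda\le2L\rho_r$. Under $\mathbf{H_{Gauss}}$, this forces $r=s$. For $j\in T'$, Lemma A.3(i) and (14) give
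$$|c_j(\lambda)|\le L\rho_{r+1}+\kappa\lambda<\lambda.$$
Hence the $T$-path and the $\mathcal S$-path agree at $\lambda$, and so do their vectors $v(\lambda)$. For $\lambda>2L\rho_1$, (14) with $r=0$ shows that the $\mathcal S$-path is zero. This proves (i).

For (ii), note that $y-P_{\mathcal S}y=\xi-P_{\mathcal S}\xi$. By (4), with probability at least $1-\alpha$,
$$\max_{j\notin\mathcal S}|\langle d_j,y-P_{\mathcal S}y\rangle|\le\lambda_*/(1+4\kappa).$$
Lemma A.3(i) then gives, along the $\mathcal S$-path,
$$|c_j(\lambda)|\le\Big(\frac1{1+4\kappa}+\kappa\Big)\lambda<(1-\kappa)\lambda\qquad(j\notin\mathcal S,\ \lambda\ge\lambda_*,\ \lambda>0).\tag{15}$$
So the $\mathcal S$-path solves the full Lasso on this range. The solution is unique because the inequalities are strict and $G_{\mathcal S}$ is invertible. Monotonicity follows from Lemma A.3(ii). If $\sigma=0$, then (15) holds for all $\lambda>0$, the only positive knots are the entry levels $t_i$, and the path ends at $a$. □

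## B Appendix: Proofs for $\mathbb{L}_2$-Boosting

### B.1 Boosting follows a regular path

Write $G=G_{\mathcal S}$, and let $z$, $b$, $c$ and $t_i$ refer to the $\mathcal S$-path. Vectors indexed by $\mathcal S$ are extended by zero when multiplied by $\Delta$.

Consider the *restricted run*, in which Algorithm 1 uses only the atoms of $\mathcal S$ and has stopping level $0$. Put
$$c^k=G(z-\hat a^k),\qquad\lambda_k=\|c^k\|_\infty,\qquad\mathcal E_k=(c^k)^\top G^{-1}c^k.$$
Since $\mathcal E_k=\|P_{\mathcal S}y-D\hat a^k\|^2$, we have
$$\lambda_k^2\le\mathcal E_k\le2s\lambda_k^2,\qquad \mathcal E_{k+1}=\mathcal E_k-\gamma(2-\gamma)\lambda_k^2\le\Big(1-\frac\gamma{2s}\Big)\mathcal E_k.\tag{16}$$
Let $\Lambda_k=\min_{l\le k}\lambda_l$ and $\Lambda_{-1}=\Lambda_0$.

**Lemma B.1** *Assume (5), and suppose that the $\mathcal S$-path is regular on $(0,\infty)$. For every $k$ and every positive $\Lambda\in[\Lambda_k,\Lambda_{k-1}]$, the error $e=\hat a^k-b(\Lambda)$ satisfies*
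$$\|e\|_\infty\le\kappa\Lambda,\qquad\|\Delta e\|_\infty\le\kappa\Lambda.$$

**Proof** We move through the pairs $(k,\Lambda)$ by two alternating operations. An *update* goes from $(k,\Lambda_k)$ to $(k+1,\Lambda_k)$. A *descent* keeps $k$ fixed and lowers $\Lambda$ from $\Lambda_{k-1}$ to $\Lambda_k$. Before an update, $\lambda_k\ge\Lambda$. During a descent of positive length, $\lambda_k\le\Lambda$. At all times, $Ge=c_{\mathcal S}(\Lambda)-c^k$.

Set $\eta=\kappa/20\le1/100$, and define
$$V=e^\top Ge,\qquad Q=\sum_{i\in\mathcal S}|\hat a_i^k|(\Lambda-t_i)_+,\qquad\Psi=V+Q+\gamma\mathcal E_k.$$
The term $Q$ accounts for atoms that Boosting selects before the Lasso does. We show that three properties are preserved:

(a) $\Psi\le4\gamma s\Lambda^2$;

(b) $|e_i|\le4\eta\min(\Lambda,t_i)$ for all $i\in\mathcal S$;

(c) $t_i\ge(1-10\eta)\Lambda$ whenever $\hat a_i^k\ne0$.

They hold at $(0,\Lambda_0)$, where $e=0$. By (5), we have $2\gamma\le\eta$, and (a) implies
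$$\|\Delta e\|_\infty\le\theta\sqrt{2V}\le\theta\sqrt{8\gamma s}\,\Lambda\le\eta\Lambda.\tag{17}$$
With (b), this gives $\|Ge\|_\infty\le5\eta\Lambda$. The lemma follows from (b) and (17).

*Updates.* Let $j$ be selected, with $c_j^k=\varsigma\lambda_k$ and $\varsigma=\pm1$. By (11),
$$\varsigma(Ge)_j=\varsigma c_j(\Lambda)-\lambda_k\le-\tfrac12(\Lambda-t_j)_+.\tag{18}$$
So $V$ changes by at most $-\gamma\lambda_k(\Lambda-t_j)_++\gamma^2\lambda_k^2$, and $Q$ by at most $\gamma\lambda_k(\Lambda-t_j)_+$. By (16), $\gamma\mathcal E_k$ decreases by at least $\gamma^2\lambda_k^2$. Thus $\Psi$ does not increase, and (a) is preserved.

Inequality (18) also gives $(\Lambda-t_j)_+\le10\eta\Lambda$, which preserves (c). Finally, (17) and (18) give $\varsigma e_j\le\eta\Lambda$. Since $\lambda_k\le\Lambda+\|Ge\|_\infty\le2\Lambda$, the update increases $\varsigma e_j$ by $\gamma\lambda_k\le\eta\Lambda$. Its new value is at most $2\eta\Lambda\le4\eta\min(\Lambda,t_j)$, so (b) is preserved.

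*Descents.* Property (c) clearly persists. While $\Lambda\ge t_i$, neither $e_i$ nor its bound in (b) changes. Once $\Lambda<t_i$, the quantity $\chi_ie_i$ falls at rate at least $1/2\ge4\eta$, so its upper bound persists. In that case we also have
$$\chi_i(Ge)_i=\Lambda-\chi_ic_i^k\ge0.\tag{19}$$
By (17), this gives $\chi_ie_i\ge-\eta\Lambda$. Hence (b) holds for as long as (a) does.

Suppose that equality is reached in (a) at some $\Lambda>\Lambda_k$. Let $A=\{i:t_i\ge\Lambda\}$ be the active set just below $\Lambda$. By (10), (19) and $\chi_iv_i\ge1/2$, the left derivative of $\Psi$ with respect to $\Lambda$ is
$$2\langle Ge,v(\Lambda-)\rangle+\sum_{i\in\mathcal S\setminus A}|\hat a_i^k|\ \ge\ W:=\sum_{i\in A}|(Ge)_i|+\sum_{i\in\mathcal S\setminus A}|e_i|.$$
Since $V=\sum_ie_i(Ge)_i$, we have $V\le5\eta\Lambda W$. Property (c) gives $Q\le10\eta\Lambda W$, and (16) gives $\gamma\mathcal E_k\le2\gamma s\Lambda^2$. Equality in (a) therefore forces
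$$W\ge\frac{2\gamma s\Lambda}{15\eta}>8\gamma s\Lambda.$$
So $\Psi-4\gamma s\Lambda^2$ has a positive left derivative at this point, and is negative just below it. By continuity, (a) cannot fail during a descent. □

### B.2 Proof of Theorem 2.1

We work on the event, of probability at least $1-2\alpha$, on which the $\mathcal S$-path is regular and (15) holds. Take $j\notin\mathcal S$ and a pair $(k,\Lambda)$ as in Lemma B.1 with $\Lambda\ge\lambda_*$. Then
$$|\langle d_j,y-D\hat a^k\rangle|\le|c_j(\Lambda)|+|(\Delta e)_j|<\Lambda.\tag{20}$$
As long as $\Lambda_k>\lambda_*$, we may take $\Lambda=\Lambda_k\le\lambda_k$. The full algorithm then chooses an atom of $\mathcal S$, so by induction it is a restricted run.

Let $\lambda_*>0$, and let $k$ be the first index with $\lambda_k\le\lambda_*$. By (16) and $\mathcal E_0\le\|y\|^2$, it obeys the stated bound. If $k\ge1$, Lemma B.1 and (20) apply with $\Lambda=\lambda_*$. If $k=0$, the same conclusions hold because $\hat a^0=b(\lambda_*)=0$. In both cases the full algorithm stops at $k$. Using Lemma A.3(i) and $\|b-x\|_\infty\le\lambda_*$, we get
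$$\|\hat a-z\|_\infty\le\kappa\lambda_*+\|b(\lambda_*)-z\|_\infty\le(1+2\kappa)\lambda_*.$$

Each $z_i-a_i$ is centred Gaussian with variance $\sigma_n^2(G^{-1})_{ii}$. The Schur complement formula gives $(G^{-1})_{ii}\le(1-2\theta^2)^{-1}\le(1+\kappa)^2$. A union bound yields (6), outside a further event of probability $\alpha$.

If $\sigma=\lambda_*=0$, then $z=a_{\mathcal S}$. The run remains restricted while the residual is nonzero, and (iii) follows from (16). □

### B.3 Proof of Proposition 2.3

Put $\mu=\theta_0/\sqrt s$ and split $\mathcal S$ into $s/2$ pairs. The two atoms of pair $l$ have inner product $-\beta_l$, with $0<\beta_l\le\min(\mu,\delta_0)$. Atoms in different pairs are orthogonal. The false atom $d_0$ has inner product $\mu$ with every active atom. These values define a positive definite Gram matrix with the stated $\theta$, $\mu$ and $\delta$.

Let $q_l$ be the positive root of $q^2=\gamma\beta_lq+1-\gamma$, and let $q_l'$ be the other root. Then $|q_l'|<q_l<1$ and $(1-q_l)(1-q_l')=\gamma(1-\beta_l)$. Hence
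$$1-q_l\ge\gamma(1-\beta_l)/2.\tag{21}$$
Since $q_l$ is continuous and strictly increasing in $\beta_l$, we can choose the $\beta_l$ so that the numbers $1/\log q_l$ are linearly independent over $\mathbb Q$.

Until $d_0$ is selected, the algorithm is the restricted run, in which each pair follows its own two-atom dynamics. For $\Lambda>0$, look at the restricted run at the first time when $\lambda_k\le\Lambda$. Each pair is then in the first state of its own dynamics in which both of its correlations $c_1,c_2$ are at most $\Lambda$ in absolute value. Its contribution to $\langle d_0,y-D\hat a^k\rangle/\Lambda$ is
$$Y_l(\Lambda)=\frac{\mu(c_1+c_2)}{(1-\beta_l)\Lambda}.$$
It suffices to find $\Lambda$ with $|\sum_lY_l(\Lambda)|>1$.

Call a pair *concordant* if its two initial correlations have the same sign. These two Gaussian variables have correlation coefficient at least $-1/5$, so this happens with probability at least $2/5$. The pairs are independent. By Hoeffding's inequality, at least $s/8$ of them are concordant, except with probability $e^{-s/50}$.

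Consider a concordant pair, say with $c_1\ge c_2\ge0$. An update gives $((1-\gamma)c_1,\ c_2+\gamma\beta_lc_1)$. While $c_2/c_1<1-\gamma-\gamma\beta_l$, this ratio grows by at least $\gamma\beta_l$ per update. Once the ratio of the smaller to the larger correlation reaches $1-\gamma-\gamma\beta_l$, it never falls below that value, because $(1-\gamma)/(1+\gamma\beta_l)\ge1-\gamma-\gamma\beta_l$. From then on, each update multiplies the vector (larger, smaller) by
$$\begin{pmatrix}\gamma\beta_l&1\\1-\gamma&0\end{pmatrix}.$$
This matrix has eigenvalues $q_l$ and $q_l'$, and a positive left eigenvector for $q_l$. After $k$ updates of the pair, the vector is therefore $C_lq_l^k\,((1,r_l)+o(1))$, for some $C_l>0$ and $r_l\ge0$.

By Kronecker's theorem, the fractional parts of $\log(\Lambda/C_l)/\log q_l$, over the concordant pairs, approach every point of the torus as $\Lambda\to0$. We can thus bring the ratios (larger correlation)$/\Lambda$ simultaneously close to any prescribed values in the intervals $(q_l,1)$. By (21), each concordant $Y_l$ then ranges over an interval of length at least $\mu\gamma/2$. Their sum ranges over an interval of length at least $\mu\gamma s/16>6$. So there is a rational $\Lambda$, depending only on the concordant pairs, at which this sum exceeds $2$ in absolute value.

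Condition on which pairs are concordant and on their coefficients. The remaining $Y_l(\Lambda)$ are independent and symmetric, and they are bounded by $2\mu/0.9$. By Hoeffding's inequality, their sum is less than $1$ in absolute value, except with probability $2e^{-1/(5\theta_0^2)}$. □

### B.4 Proof of Theorem 3.1

First include each index independently with probability $s/p$. The indicators satisfy the assumption of Lemma A.2 with $\omega=2s/p$. The matrix $\Delta$ has norm at most $\|D\|^2$, rows of norm at most $\|D\|$ and entries bounded by $\mu$. Take $q=3\ell$ and apply Markov's inequality. Except with probability $2e^{-3\ell}$,
$$\delta\le C\Big(\frac{s\|D\|^2}p+\sqrt{\frac{s\|D\|^2\ell}p}+\mu\ell\Big),\qquad \theta\le C\Big(\sqrt{\frac{s\|D\|^2}p}+\mu\sqrt\ell\Big).$$

Both $\delta$ and $\theta$ increase with the support, and a binomial variable with integer mean $s$ is at least $s$ with probability at least $1/2$. The same bounds therefore hold for a uniform support of size $s$, except with probability $4e^{-3\ell}\le\alpha$.

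For small $c_1$, they give $\mathbf{H_{Gauss}}$ in case (i) and $\mathbf{H_{amp}}$ in case (ii). They also give
$$\gamma(1+s\theta^2)\le c_1(\kappa^2+\ell\theta^2)\le c_0\kappa^2.$$
Conditionally on such a support, the conclusions of Theorems 2.1 and 2.2 hold on the event of probability at least $1-3\alpha$ used in Section B.2. □
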